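# A Short Proof of the Strong Convergence Rate of Wavelet Estimators in Semiparametric Regression Under NA Errors

Claude

*Autonomous unpublished manuscript*

**Abstract** This note concerns the model

$$y_i=X_i^{\mathrm T}\beta+g(t_i)+\sigma_ie_i,\quad 1\le i\le n,$$

with random covariates of finite variance and negatively associated (NA) errors with bounded moments of some order $p>3$. The main theorem of Hu and Wu (2012) gives the almost sure rate $O(n^{-1/3}\log n)$ for the wavelet estimator of $\beta$. We give a self-contained proof that rests on one elementary inequality and a decomposition into three terms. The original proof tacitly uses two conditions, a resolution of exact order $n^{1/3}$ and the absence of boundary bias, and the statement fails if either is simply dropped. We obtain the rate under weaker forms of both. Under the two conditions themselves, the same argument gives $O(n^{-1/2}\log^2n)$.

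**Keywords** Semiparametric regression model, Wavelet estimate, Negative association, Strong convergence rate

**2000 MR Subject Classification** 62G05, 62G20

## 1 Introduction

Let the observations follow the heteroscedastic model

$$y_i=X_i^{\mathrm T}\beta+g(t_i)+\sigma_ie_i,\quad 1\le i\le n. \tag{1.1}$$

Here $\beta\in\mathbb R^d$ is unknown, $\sigma_i^2=h(u_i)$, and $g,h$ are unknown functions on $[0,1]$. The points $t_i,u_i\in[0,1]$ are nonrandom and may depend on $n$. The errors $\{e_i,\ i\ge1\}$ are NA, with $Ee_i=0$ and $Ee_i^2=1$. As in Speckman [1], the covariates have the form

$$X_i=f(t_i)+\eta_i,\quad f=(f_1,\dots,f_d)^{\mathrm T}. \tag{1.2}$$

The sequence $\{\eta_i,\ i\ge1\}$ is i.i.d. and independent of $\{e_i\}$, with mean zero and a finite, positive definite covariance matrix $V$.

**Definition 1.1** (see [2–3]) A sequence $\{\xi_i\}$ is NA if

$$\mathrm{Cov}\big(l_1(\xi_i,i\in I),\,l_2(\xi_j,j\in J)\big)\le0$$

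whenever $I,J$ are disjoint finite sets, $l_1,l_2$ are coordinatewise nondecreasing, and the covariance exists.

Independent sequences are NA. The property is preserved when each term is transformed by a monotone function, all in the same direction. Induction on $n$ gives the product inequality of Joag-Dev and Proschan [3]: for bounded, nonnegative, nondecreasing functions $\psi_i$,

$$E\prod_{i=1}^n\psi_i(\xi_i)\le\prod_{i=1}^nE\psi_i(\xi_i). \tag{1.3}$$

No other fact about NA variables is needed below.

The wavelet smoother used here is due to Antoniadis, Gregoire and McKeague [4]. Qian and Cai [5] obtained strong rates in the semiparametric model with i.i.d. errors. For nonrandom covariates and NA errors, Baek and Liang [6] studied weighted least squares estimators, and Liang and Wang [7] and Hu et al. [8] studied wavelet estimators.

Random covariates with NA errors were treated by Hu and Wu [9]. Their main result, Theorem 3.1, is the rate $O(n^{-1/3}\log n)$ for the estimator of $\beta$. Its proof, the only one we know in this setting, estimates eight terms by means of seven lemmas. Six of the lemmas are quoted from elsewhere, including strong laws for NA and for mixing sequences, and so is the limit of the design matrix.

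Our proof rests on two observations.

- A weighted NA sum is eventually bounded by a multiple of $\log n$ times the sum of two quantities: the Euclidean norm of the weights and the largest summand. Nothing is assumed about the size of the weights, so the bound applies to the errors given the covariates, and to the covariates given the errors.
- After these two applications, only a product of two smoothing errors remains, and it can be bounded term by term.

The devices are classical. The truncation is that of Fuk and Nagaev [10]; for NA variables see Shao [11] and Zhang [12, Proposition 2.1]. A union bound over the truncation level is a standard way to obtain self-normalized bounds. The appearance of a product of smoothing errors is familiar from Speckman [1] and Robinson [13]. What this note contributes is their arrangement into a short, complete proof.

Section 2 defines the estimators and lists the conditions. Section 3 states the results and compares them with [9]. Section 4 contains the proofs, followed by counterexamples that explain where the printed statements of [9] need qualification.

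## 2 Wavelet Estimators

Let $\phi$ be a real scaling function and let $m=m(n)\ge0$ be an integer. Let the intervals $A_i=[s_{i-1},s_i]$ partition $[0,1]$, with $t_i\in A_i$. Put

$$E_m(t,s)=2^m\sum_{k\in\mathbb Z}\phi(2^mt-k)\phi(2^ms-k),\qquad w_j(t)=\int_{A_j}E_m(t,s)\,\mathrm ds.$$

Sums and maxima over $i$ or $j$ run from $1$ to $n$. For scalars or vectors $z_1,\dots,z_n$, write $\widetilde z_i=z_i-\sum_jw_j(t_i)z_j$. The estimators of [9] are

$$\widehat\beta_n=\Big(\sum_i\widetilde X_i\widetilde X_i^{\mathrm T}\Big)^{-1}\sum_i\widetilde X_i\widetilde y_i, \tag{2.1}$$

$$\widehat g_n(t)=\sum_iw_i(t)(y_i-X_i^{\mathrm T}\widehat\beta_n),\qquad \widehat h_n(u)=\sum_iw_i(u)(\widetilde y_i-\widetilde X_i^{\mathrm T}\widehat\beta_n)^2. \tag{2.2}$$

Inserting the factor $\sigma_i^{-2}$ in both sums of (2.1) gives the weighted estimator $\beta_n^*$. Substituting it in (2.2) gives $g_n^*$ and $h_n^*$.

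We use four conditions.

(C$_1$) $g,f_1,\dots,f_d$ are Lipschitz of order 1 on $[0,1]$, and $h$ is bounded.

(C$_2$) $\phi$ is continuous and supported in some $[-L,L]$, its integer translates are orthonormal, and $\int\phi=1$.

(C$_3$) $\max_i(s_i-s_{i-1})=O(n^{-1})$ and $2^m=O(n^{1/3})$.

(C$_4$) $\sup_{i\ge1}E|e_i|^p<\infty$ for some $p>3$.

All four follow from the hypotheses of [9, Theorem 3.1]. There the functions lie in $H^\alpha$ with $\alpha>3/2$, which gives (C$_1$) by the Sobolev embedding. The scaling function is Lipschitz and compactly supported with $\widehat\phi(0)=1$, which gives (C$_2$). Conditions (C$_3$) and (C$_4$) are unchanged.

To keep track of boundary bias, let $B_n=\emptyset$ if $g,f_1,\dots,f_d$ all vanish at $0$ and $1$. Otherwise let

$$B_n=\{t\in[0,1]:\ \min(t,1-t)\le 2L\,2^{-m}\}.$$

In both cases put $N_n=\#\{i:t_i\in B_n\}$.

## 3 Statements of the Results

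Let $|\cdot|$ denote the Euclidean norm, and set

$$r_n=n^{-1/3}\log n,\qquad a_n=2^{-m}+n^{-1/6}\log n,\qquad b_n=2^{-m}+r_n.$$

**Theorem 3.1** *Under* (C$_1$)–(C$_4$), *almost surely $\widehat\beta_n$ is defined for all large $n$, and*

$$|\widehat\beta_n-\beta|=O\big(a_nb_n+N_n/n\big). \tag{3.1}$$

*In particular, if $2^{-m}=O(n^{-1/6})$ and $N_n=O(n^{2/3}\log n)$, then*

$$|\widehat\beta_n-\beta|=O(n^{-1/3}\log n),\quad a.s. \tag{3.2}$$

The next three results are complements, obtained from the same two lemmas.

**Theorem 3.2** *Assume* (C$_1$)–(C$_4$), *$2^m\asymp n^{1/3}$ and $N_n=O(n^{2/3}\log n)$. Then*

$$\sup_{t\in[0,1]\setminus B_n}|\widehat g_n(t)-g(t)|=O(n^{-1/3}\log n),\quad a.s.$$

**Theorem 3.3** *Assume* (C$_1$)–(C$_4$) *with $p>6$, $2^m\asymp n^{1/3}$ and $N_n=O(n^{2/3})$. Let $h$ be Lipschitz of order* 1 *and let $u_i\in A_i$. Then for each $\delta\in(0,\frac12)$,*

$$\sup_{\delta\le u\le1-\delta}|\widehat h_n(u)-h(u)|=O(n^{-1/3}\log n),\quad a.s.$$

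**Theorem 3.4** *If in addition the $\sigma_i^2$ are bounded away from zero, then Theorems* 3.1–3.3 *hold for $\beta_n^*$, $g_n^*$ and $h_n^*$.*

**Remark 3.1** The bound (3.1) needs nothing beyond the printed hypotheses of [9, Theorem 3.1], whose conclusion is (3.2). The proof in [9] relies on two further facts.

(i) It treats $2^{-m}$ as $O(n^{-1/3})$, for instance in its formula (4.17). Thus $2^m\asymp n^{1/3}$.

(ii) Its Lemma 4.2 bounds the smoothing bias of $g$ and the $f_r$ uniformly in $t$. On $[0,1]$ that bound holds exactly when $B_n=\emptyset$ (see Lemma 4.2 and Remark 4.1 below). This is automatic if membership in $H^\alpha$ refers to the extensions by zero to $\mathbb R$.

Under (i) and (ii), formula (3.1) gives the stronger conclusion

$$|\widehat\beta_n-\beta|=O(n^{-1/2}\log^2n),\quad\text{a.s.}$$

For arbitrary endpoint values, (3.2) still holds under (i) whenever $t_i=i/n$ or $\min_i(s_i-s_{i-1})\ge c/n$ with $c>0$, because then $N_n=O(n^{2/3})$. Remark 4.1 shows that the condition $N_n=O(n^{2/3}\log n)$ cannot be relaxed in general, and that some lower bound on $m$ is necessary.

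**Remark 3.2** Under (i) and (ii), Theorems 3.2 and 3.4 contain [9, Theorems 3.2, 3.4 and 3.5]. Theorem 3.3 is narrower than [9, Theorem 3.3]: it requires $p>6$ and $u_i\in A_i$, and it excludes the endpoints. The four moments assumed in [9] do not suffice (see Remark 4.2). The estimators with estimated weights, [9, Theorems 3.7–3.9], are not treated here.

## 4 Proofs of Theorems

The letter $C$ stands for constants independent of $n$, $i$ and $t$. Bounds on random quantities hold almost surely, and their constants may depend on the sample point. We begin with one probabilistic lemma and one deterministic lemma.

**Lemma 4.1** *Let $\{\xi_i\}$ be NA with $E\xi_i=0$ and $E\xi_i^2\le K$. For each $n$ let $\mathcal C_n$ be a family of $O(n)$ vectors in $\mathbb R^n$. The vectors may be random, provided they are jointly independent of $\{\xi_i\}$. Then almost surely, for all large $n$ and all $c\in\mathcal C_n$,*

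$$\Big|\sum_ic_i\xi_i\Big|\le8\Big(|c|+\max_i|c_i\xi_i|\Big)\log n.$$

**Proof** By conditioning, we may take the vectors to be nonrandom. Write $c=c^+-c^-$, rescale, and recall that $\{-\xi_i\}$ is also NA. It then suffices to bound $\sum_ic_i\xi_i$ from above, with 4 in place of 8, when all $c_i\ge0$ and $|c|=1$.

For $k=1,\dots,n$, put

$$Z_{c,k}=\prod_i\exp\min(c_i\xi_i/k,\,1).$$

For every real $x$ we have $\exp\min(x,1)\le1+x+x^2$. Hence (1.3) gives

$$EZ_{c,k}\le\prod_i(1+Kc_i^2)\le\exp K.$$

There are $O(n^2)$ pairs $(c,k)$. By Markov's inequality and the Borel–Cantelli lemma, eventually $Z_{c,k}\le n^4$ for all of them.

Since $P(|\xi_i|>i^{3/4})$ is summable, $\max_i|\xi_i|=o(n)$ a.s. So for large $n$ we may choose $k=1+\lfloor\max_i|c_i\xi_i|\rfloor$. With this choice nothing is truncated, and

$$\sum_ic_i\xi_i=k\log Z_{c,k}\le4\Big(1+\max_i|c_i\xi_i|\Big)\log n.\qquad\square$$

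**Lemma 4.2** *Assume* (C$_1$)–(C$_3$). *For $t\in[0,1]$ and $v\in\{g,f_1,\dots,f_d\}$,*

$$\max_j|w_j(t)|\le Cn^{-2/3},\qquad\sum_j|w_j(t)|\le C,\qquad\sum_jw_j(t)^2\le Cn^{-2/3}, \tag{4.1}$$

$$\Big|v(t)-\sum_jw_j(t)v(t_j)\Big|\le C\big(2^{-m}+\mathbf 1_{B_n}(t)\big). \tag{4.2}$$

**Proof** The kernel $E_m(t,s)$ is bounded by $C2^m$ and vanishes for $|t-s|>2L\,2^{-m}$. This gives (4.1).

The 1-periodic function $\Phi(x)=\sum_k\phi(x-k)$ satisfies $\int_0^1\Phi=\int\phi=1$. By orthonormality, $\int_0^1\Phi^2=\int\phi\Phi=1$ as well. Thus $\Phi\equiv1$, and so $\int_{\mathbb R}E_m(t,s)\,\mathrm ds=1$. Therefore

$$v(t)-\sum_jw_j(t)v(t_j)=\sum_jw_j(t)\big(v(t)-v(t_j)\big)+v(t)\int_{\mathbb R\setminus[0,1]}E_m(t,s)\,\mathrm ds. \tag{4.3}$$

The sum on the right is $O(2^{-m})$, because $w_j(t)\ne0$ forces $|t-t_j|\le C2^{-m}$. The last term vanishes unless $t$ is within $2L\,2^{-m}$ of an endpoint. There its absolute value is at most $C|v(t)|$, which is bounded, and is $O(2^{-m})$ if $v(0)=v(1)=0$. $\square$

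**Proof of Theorem 3.1** The probabilities

$$P(|e_i|>i^{1/3}),\qquad P(|\eta_i|>i^{1/2}),\qquad P\big((1+|\eta_i|)|e_i|>i^{1/2}\log i\big)$$

are summable in $i$. For the first and third this follows from Markov's inequality with exponents $p$ and 2. The second series is at most $E|\eta_1|^2$. By the Borel–Cantelli lemma,

$$\max_i|e_i|=O(n^{1/3}),\quad\max_i|\eta_i|=O(n^{1/2}),\quad\max_i(1+|\eta_i|)|e_i|=O(n^{1/2}\log n). \tag{4.4}$$

Also $n^{-1}\sum_i\eta_i\eta_i^{\mathrm T}\to V$ by the strong law of large numbers.

*The smoothing errors.* Put $\varepsilon_i=\sigma_ie_i$. Lemma 4.1 (always applied to vectors coordinatewise), together with (4.1) and (4.4), gives

$$\max_i\Big|\sum_jw_j(t_i)\eta_j\Big|=O(n^{-1/6}\log n),\qquad\max_i\Big|\sum_jw_j(t_i)\varepsilon_j\Big|=O(r_n). \tag{4.5}$$

Let $\widetilde f_i$ and $\widetilde g_i$ denote $\widetilde z_i$ for $z_j=f(t_j)$ and $z_j=g(t_j)$, respectively. Then $\widetilde X_i=\eta_i+R_i$ and $\widetilde y_i-\widetilde X_i^{\mathrm T}\beta=\varepsilon_i+Q_i$, where

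$$R_i=\widetilde f_i-\sum_jw_j(t_i)\eta_j,\qquad Q_i=\widetilde g_i-\sum_jw_j(t_i)\varepsilon_j.$$

By (4.2) and (4.5), the $R_i$ and $Q_i$ are uniformly bounded, and

$$|R_i|\le Ca_n,\quad|Q_i|\le Cb_n\qquad\text{if }t_i\notin B_n. \tag{4.6}$$

*The design matrix.* Lemma 4.1 and (4.4) give $\sum_i\eta_i\widetilde f_i^{\,\mathrm T}=O(n^{1/2}\log n)$, and (4.5) gives $\max_i|R_i-\widetilde f_i|\to0$. Hence $\sum_i\eta_iR_i^{\mathrm T}=o(n)$, and

$$G_n:=\frac1n\sum_i\widetilde X_i\widetilde X_i^{\mathrm T}=V+\frac1n\sum_iR_iR_i^{\mathrm T}+o(1).$$

The middle term is positive semidefinite. So $G_n$ is eventually invertible, and $G_n^{-1}=O(1)$.

*The three terms.* By (2.1),

$$nG_n(\widehat\beta_n-\beta)=\sum_i\widetilde X_i\varepsilon_i+\sum_iQ_i\eta_i+\sum_iQ_iR_i. \tag{4.7}$$

In the first sum, the coefficients $\sigma_i\widetilde X_i$ are independent of $\{e_i\}$ and bounded by $C(1+|\eta_i|)$. Their Euclidean norm is therefore $O(n^{1/2})$. By Lemma 4.1 and (4.4), this sum is $O(n^{1/2}\log^2n)$.

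In the second sum, the coefficients $Q_i$ are bounded and independent of $\{\eta_i\}$. By Lemma 4.1 and (4.4), this sum is $O(n^{1/2}\log n)$.

The third sum is $O(na_nb_n+N_n)$ by (4.6).

Since $a_nb_n\ge n^{-1/2}\log^2n$, we obtain (3.1). If $2^{-m}=O(n^{-1/6})$, then $a_nb_n=O(r_n)$, and (3.2) follows. $\square$

**Proof of Theorem 3.2** We use the usual reduction to scaling coefficients. Write

$$w_j(t)=\sum_k\phi(2^mt-k)c_{kj},\qquad c_{kj}=2^m\int_{A_j}\phi(2^ms-k)\,\mathrm ds.$$

Only $O(2^m)$ of the vectors $(c_{kj})_j$ are nonzero, and each satisfies the bounds (4.1). For any $z_1,\dots,z_n$,

$$\sup_t\Big|\sum_jw_j(t)z_j\Big|\le C\max_k\Big|\sum_jc_{kj}z_j\Big|. \tag{4.8}$$

Lemma 4.1 therefore gives (4.5) with the supremum over all $t$ in place of the maximum over the $t_i$. In particular, $\sum_jw_j(t)X_j$ is uniformly bounded. Now

$$\widehat g_n(t)-g(t)=\Big(\sum_jw_j(t)g(t_j)-g(t)\Big)+\sum_jw_j(t)\varepsilon_j+\Big(\sum_jw_j(t)X_j\Big)^{\mathrm T}(\beta-\widehat\beta_n).$$

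Off $B_n$, the three terms are uniformly $O(r_n)$ by (4.2), (4.5) and (3.2), respectively. $\square$

**Proof of Theorem 3.3** All bounds are uniform in $u\in[\delta,1-\delta]$. By (3.1), $\Delta:=\beta-\widehat\beta_n=O(n^{-1/3})$. The $i$th residual equals $\varepsilon_i+Q_i+\widetilde X_i^{\mathrm T}\Delta$. For large $n$, $w_i(u)\ne0$ implies $t_i\notin B_n$, and then $Q_i=O(r_n)$.

The variable $e_i^2-1$ is the sum of the centered versions of $(e_i^+)^2$ and $(e_i^-)^2$. Each of these forms an NA sequence with bounded variances. Since $p>6$, we have $\max_ie_i^2=O(n^{1/3})$. Lemma 4.1 with coefficients $c_{ki}\sigma_i^2$ and $|c_{ki}|$ gives, respectively,

$$\sum_iw_i(u)(\varepsilon_i^2-\sigma_i^2)=O(r_n),\qquad\sum_i|w_i(u)|e_i^2=O(1). \tag{4.9}$$

The second bound yields $\sum_iw_i(u)\varepsilon_iQ_i=O(r_n)$. By (4.8), (4.4) and Lemma 4.1 with coefficients $c_{ki}\sigma_i\widetilde X_i$,

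$$\sum_iw_i(u)\varepsilon_i\widetilde X_i=O(n^{-1/6}\log^2n).$$

By (4.1),

$$\sum_i|w_i(u)|(Q_i+\widetilde X_i^{\mathrm T}\Delta)^2\le Cr_n^2+Cn^{-2/3}|\Delta|^2\sum_i|\widetilde X_i|^2=O(n^{-1/3}).$$

Expanding the squared residuals now gives

$$\widehat h_n(u)=\sum_iw_i(u)\varepsilon_i^2+O(r_n). \tag{4.10}$$

Finally, (4.3) with $h,u_j$ in place of $v,t_j$ gives $\sum_iw_i(u)\sigma_i^2=h(u)+O(2^{-m})$. Together with (4.9), this proves the theorem. $\square$

**Proof of Theorem 3.4** The weights $\sigma_i^{-2}$ are nonrandom and lie between two positive constants. The weighted design matrix therefore dominates a positive multiple of $G_n$, and inserting the weights leaves the three estimates for (4.7) unchanged. The proofs of Theorems 3.2 and 3.3 use $\widehat\beta_n$ only through (3.1). $\square$

**Remark 4.1** (The conditions for (3.2)) Let $\theta=\mathbf 1_{[0,\infty)}$ and $q(x)=\int_0^\infty E_0(x,s)\,\mathrm ds$. The function $q-\theta$ has compact support and is orthogonal to every $\phi(\cdot-k)$, hence to $q$. If $q$ were equal to 1 on $(0,\infty)$, we would get

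$$0=\int(q-\theta)q=\int_{-\infty}^0q^2,$$

which contradicts the continuity of $q$. So $\kappa:=1-q(x_0)\ne0$ for some $x_0\in(0,2L)$.

Suppose $2^m\asymp n^{1/3}$. At $t=2^{-m}x_0$, the bias (4.3) tends to $\kappa v(0)$. Thus a uniformly vanishing bias forces $v(0)=0$, and by reflection $v(1)=0$.

Now take $d=1$ and $f=g=h=1$. Choose integers $K_n\le n/2$ with $K_n/n^{2/3}\to\infty$. Cut $[0,1]$ into $n-K_n+1$ equal cells, divide a cell containing $2^{-m}x_0$ into $K_n$ pieces, and let the $t_i$ be the midpoints. Then (C$_3$) holds and $N_n=K_n+O(n^{2/3})$.

By (4.5), $Q_iR_i\to\kappa^2$ uniformly over the $K_n$ clustered points. All other contributions to the right side of (4.7) total $o(K_n)$. Since $G_n$ and $G_n^{-1}$ are bounded,

$$\widehat\beta_n-\beta\asymp N_n/n,\quad\text{a.s.}$$

For these designs, (3.2) holds if and only if $N_n=O(n^{2/3}\log n)$. With $K_n=\lfloor n/2\rfloor$ the estimator is inconsistent.

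The printed condition $2^m=O(n^{1/3})$ also permits a fixed $m$. In that case take $d=1$ and $t_i=s_i=i/n$. Let $f=g$ be smooth, compactly supported in $(0,1)$, and outside the finite-dimensional span of the $\phi(2^m\cdot-k)$ on $[0,1]$. Then $N_n=0$, but

$$\frac1n\sum_iQ_iR_i\to\int_0^1\Big(g(t)-\int_0^1E_m(t,s)g(s)\,\mathrm ds\Big)^2\mathrm dt>0.$$

By (4.7), the estimator is again inconsistent.

**Remark 4.2** (Four moments do not suffice for $\widehat h_n$) Take $f=g=0$, $h=1$, $t_i=u_i=s_i=i/n$ and $2^m\asymp n^{1/3}$. Let the $e_i$ be i.i.d. with $P(|e_1|>x)\asymp x^{-5}$ as $x\to\infty$. Then $\max_ie_i^2=O(n^{1/2})$, which is enough for the second bound in (4.9), and hence for (4.10). Thus

$$\widehat h_n(\tfrac12)-1=\sum_jw_j(\tfrac12)(e_j^2-1)+O(r_n).$$

Put $n=2i$. The kernel $E_0$ is uniformly continuous, and it is bounded away from zero on the diagonal because $\Phi\equiv1$. So $w_i(\frac12)\asymp n^{-2/3}$.

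The independent events $D_i=\{|e_i|>i^{1/5}\}$ have probability of order $1/i$, so infinitely many occur. The sum over $j\ne i$ is independent of $D_i$. By Chebyshev's inequality, its absolute value exceeds $r_n$ with probability $O(\log^{-2}n)$, so this happens together with $D_i$ only finitely often. Hence, almost surely, $\widehat h_n(\frac12)-1\ge cn^{-4/15}$ for some $c>0$ and infinitely many $n$. This rules out the rate $O(r_n)$.
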